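# A Single Static Exponent Governs the Critical Dynamics of Double Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalization error of a network with a trained linear readout can diverge at the interpolation threshold. In two solvable models this divergence has the same critical exponents and dynamic scaling function. Here we ask which other critical behaviors are possible, and what selects among them. We treat arbitrary feature distributions, subject to mild nondegeneracy conditions and fourth-moment bounds on one-dimensional projections. No Gaussian equivalence or concentration of quadratic forms is assumed. We prove that the static exponent satisfies $\sigma\ge1$ and fixes the dynamic exponent, $\phi=\sigma+1$. We characterize geometrically the data with $\sigma=1$, and show that their scaling function is always a finite sum of dilates of the one found by Li and Goldenfeld. When every extensive subspace holds less than its proportional share of the data, $\sigma$ determines the scaling function completely, and every $\sigma\ge1$ occurs. For such data, if small feature vectors are rare, the Li–Goldenfeld law holds for arbitrary labels.

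---

When the number of parameters of a model approaches the number of training samples, its generalization error can rise sharply, and then fall again as the model grows [1,2]. Li and Goldenfeld treated this double descent as a continuous phase transition [3]. For isotropic linear regression they found a susceptibility that diverges with exponent $\sigma=1$, a relaxation time that diverges with exponent $\phi=2$, and a closed-form scaling function $F$. They expected this picture to be universal, possibly with different classes for different networks and tasks. Using dynamical mean-field theory, they have since placed random feature regression in the same class [4].

Two models in one class do not tell us how large the class is, or what lies outside it. The standard theory of sample covariance matrices assumes that quadratic forms in the features concentrate [5], an assumption that fails for gated features and for mixtures. Beyond it, particular Gaussian families have been studied. Scale mixtures break Gaussian equivalence [6], and zero patterns in a variance profile produce further peaks [7] and stronger spectral singularities [8]. Kargin characterized the matrix semicircular laws that are nonsingular at the origin [9]. For general distributions, lower bounds on the peak are known [10].

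In this Letter we classify the transition without choosing a model for the data. The main result, Theorem 2, is a rigidity statement: the value $\sigma=1$ by itself forces the scaling function to be built from $F$. Theorems 1 and 3 describe the other classes, and Theorem 4 treats general tasks. All proofs are in the Supplemental Material.

***Linear readouts of arbitrary features.***— Let $(x^\mu,y^\mu)$, $\mu=1,\dots,N$, be independent copies of a pair $(x,y)\in\mathbb R^d\times\mathbb R$, with $d/N\to\alpha$. The vector $x$ may be the output of any frozen network. Let $X$ have rows $x^\mu$, let $\mathbf y=(y^\mu)$, and put $W=X^\top X/d$. The prediction $x\cdot b$ is trained by gradient flow with ridge $\lambda\ge0$:
$$\partial_t b=-(W+\lambda)b+X^\top \mathbf y/d,\qquad |b(0)|\le C .$$
This is the full-batch dynamics of Ref. [3]. The generalization error is $\varepsilon_g(t)=\mathbb E\,(y-x\cdot b(t))^2$, averaged over the training set and a fresh sample. By *teacher labels* we mean $y=x\cdot\beta+\text{noise}$, where $|\beta|\le C$ and the noise is independent of $x$, centered, and of variance $D>0$.

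Write $\tau=d^{-1}\operatorname{tr}$ and $\Sigma=\mathbb E\,xx^\top$. The letters $c,C$ denote positive constants independent of $d,\alpha,\lambda,t$. Put
$$z=\Sigma^{-1/2}x,\qquad r=|z|^2/d,\qquad \omega=z/\sqrt r. \tag{1}$$
We assume throughout:

**(H1)** $\Sigma\ge c$, and $\tau(\Sigma^p)\le C$ for some fixed $p\in(0,1]$.

**(H2)** $\mathbb E(u\cdot z)^4+\mathbb E(u\cdot\omega)^4\le C$ for every unit vector $u$, and $\sup_d\mathbb P(r\le\delta)\to0$ as $\delta\to0$.

Hypothesis (H1) allows spikes and power-law spectra. Hypothesis (H2) excludes features so sparse that a direction is seen by a vanishing fraction of the samples.

The Laplace transform of the response function and the static susceptibility are
$$\chi(\alpha,s)=\lim_{d\to\infty}\mathbb E\,\tau\big((W+s)^{-1}\big),\qquad \chi(\alpha)=\lim_{s\downarrow0}\chi(\alpha,s)\in(0,\infty].$$
By equicontinuity and tightness we may pass to a subsequence of $d$ on which the first limit exists and $r$ converges in law to some $r_\infty>0$. We pass to further subsequences whenever constants attached to the data must converge.

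As in Ref. [3], the limit $d\to\infty$ is always taken first. Thus $f\sim g$ means that $\limsup_d|f/g-1|\to0$ in the stated limit. Likewise $f\asymp g$ means that all limit points of $f/g$ as $d\to\infty$ lie in $[c,C]$.

***Statics determines dynamics.***— The static susceptibility controls the response at every frequency.

**Theorem 1.** *For $\frac12\le\alpha'<\alpha\le\frac32$ and $0<s\le1$,*
$$c\min\Big\{\chi(\alpha'),\frac{\alpha-\alpha'}s\Big\}\le\chi(\alpha,s)\le\chi(\alpha')+C\,\frac{\alpha-\alpha'}s. \tag{2}$$
*Suppose that $\chi(\alpha)\asymp(1-\alpha)^{-\sigma}$ as $\alpha\uparrow1$. Then $\sigma\ge1$. With $\phi=\sigma+1$, for $(\alpha,s)$ near $(1,0)$,*
$$\chi(\alpha,s)\asymp\frac{(\alpha-1)_+}{s}+\big[(1-\alpha)_++s^{1/\phi}\big]^{-\sigma}. \tag{3}$$
*For teacher labels, $\lambda=0$, $\alpha\le1$ near $1$ and large $t$,*
$$\varepsilon_g(t)\asymp\big(1-\alpha+t^{-1/\phi}\big)^{-\sigma}. \tag{4}$$

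The first term in Eq. (3) is the London pole of Ref. [3]. Its weight vanishes linearly at the threshold in every class.

***Rigidity of the mean-field class.***— A *gauge* is a deterministic matrix $T$, depending on $d$, with $c\le T\Sigma T^\top\le C$. In a gauge we put $z=Tx$ and define $r,\omega$ as in Eq. (1). We call $T$ a *Forster gauge* if
$$\|\mathbb E\,\omega\omega^\top-I\|\to0\qquad(d\to\infty).$$
This is a well-conditioned, asymptotic version of Forster's radial isotropic position, or equivalently of Tyler's shape matrix [11]. The scaling function of Ref. [3] is
$$F(x)=\frac2\pi\int_0^\infty\frac{\sqrt v\,\big(1-e^{-x(1+v)}\big)^2}{(1+v)^2}\,dv. \tag{5}$$
For $A,B>0$ define
$$\mathcal F_{A,B}=\frac{A\,F(\Delta t)}{2\sqrt{B\Delta}},\qquad \Delta=\frac{(1-\alpha)^2}{4B}+\lambda, \tag{6}$$
extended by continuity to $\Delta=0$. Isotropic Gaussian regression has $\varepsilon_g\sim\mathcal F_{D,1}$.

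**Theorem 2.** *The following are equivalent:*

*(a) $\liminf_{\alpha\uparrow1}(1-\alpha)\chi(\alpha)<\infty$.*

*(b) A Forster gauge exists, and $\mathbb E[1/r_\infty]<\infty$.*

*If they hold, then $\sigma=1$. Moreover, along a subsequence of $d$ there are finitely many positive constants $A_k,B_k$ such that, for teacher labels,*
$$\varepsilon_g(t)\sim\sum_{k=1}^J\mathcal F_{A_k,B_k} \tag{7}$$
*as $t\to\infty$ with $(1-\alpha)^2t$ and $\lambda t$ bounded.*

The terms of the sum have a geometric meaning. In the Forster gauge, $\mathbb R^d$ splits into $J$ orthogonal *sectors*, with projections $P_k$ and relative dimensions $\pi_k$. Asymptotically each sample lies in a single sector, and it lies in sector $k$ with probability $\pi_k$. With expectations taken in the limiting joint law of $r$ and $k$,
$$A_k=D\pi_k\,\mathbb E[r|k]\,\mathbb E[1/r|k],\qquad B_k=\frac{\tau(TT^\top P_k)}{\pi_k}\,\mathbb E[1/r|k]. \tag{8}$$

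***A line of fixed points.***— Call the data *stable* if for each $\theta>0$ there is $\delta>0$ such that, for large $d$ and every subspace $V$ with $\theta\le\dim V/d\le1-\theta$,
$$\mathbb P\big(\operatorname{dist}(\omega,V)^2\le\delta d\big)\le\dim V/d-\delta. \tag{9}$$
This is a uniform version of the Kent–Tyler existence condition [11], and it does not depend on the gauge.

For $\sigma\ge1$ let $\mathfrak m(s)$ be the positive root of
$$\pm1+\mathfrak m^{-1/\sigma}=s\,\mathfrak m. \tag{10}$$
We show that $\mathfrak m(s)=\int\mu_\sigma^\pm(du)/(u+s)$ for a positive measure $\mu_\sigma^\pm$ on $[0,\infty)$. Set
$$F^\pm_\sigma(x)=\int\frac{(1-e^{-xu})^2}{u}\,\mu_\sigma^\pm(du).$$

**Theorem 3.** *Stable data have a Forster gauge $T$, with a single sector. Put $\kappa=\tau(TT^\top)$, and suppose that $\chi(\alpha)\sim\chi_0(1-\alpha)^{-\sigma}$ as $\alpha\uparrow1$. Then for teacher labels and $\lambda=0$,*
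$$\varepsilon_g(t)\sim\frac{D\chi_0\,\mathbb E r}{\kappa}\,\frac1{|1-\alpha|^{\sigma}}\,F_\sigma^\pm\Big(\frac{|1-\alpha|^{\sigma+1}t}{\chi_0}\Big) \tag{11}$$
*as $\alpha\to1^\pm$ with the argument of $F_\sigma^\pm$ in a compact subset of $(0,\infty)$. Every $\sigma\ge1$ occurs for some stable data.*

The endpoint of this family is $F_1^\pm(x)=F(x/4)$. The other members arise when feature vectors of small norm are frequent, much as stable laws replace the Gaussian when a variance diverges.

***Irrelevance of the task.***— For a single sector, the labels need not come from a teacher.

**Theorem 4.** *Let the data be stable, and let $y$ have any joint law with $x$ such that*
$$\mathbb E\big[(1+y^4)(1+r^{-2})\big]\le C,\qquad\min_b\mathbb E(y-x\cdot b)^2\ge c .$$
*Then $\varepsilon_g(t)\sim\mathcal F_{A,B}$ as $\alpha\to1$, $\lambda\to0$ and $t\to\infty$ at arbitrary relative rates. In the Forster gauge,*
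$$A=\mathbb E[r]\,\min_b\mathbb E\big[(y-x\cdot b)^2/r\big],\qquad B=\kappa\,\mathbb E[1/r]. \tag{12}$$

This universality is not Gaussian equivalence. For teacher labels $A=D\,\mathbb E[r]\,\mathbb E[1/r]$, which exceeds the Gaussian value $D$ unless $r$ is asymptotically constant.

***Discussion.***— Under (H1) and (H2), a transition can leave the class of Ref. [3] in only two ways: small feature vectors are so frequent that $\mathbb E[1/r_\infty]=\infty$, or no well-conditioned map makes the directions of the features isotropic. If neither happens, the only freedom is a finite splitting into sectors. Depth and nonlinearity then affect just that splitting and the constants.

The results also separate two features that coincide in the Gaussian model. Ergodicity is broken for $\alpha>1$ in every class, by Eq. (3). Yet $F_\sigma^+(x)\to\infty$ as $x\to\infty$ whenever $\sigma>1$. Broken ergodicity alone therefore does not make the scaled error saturate in the overparameterized phase.

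We have not treated trained hidden layers or sparse interactions. For unstable data with $\sigma>1$, we determine the exponents but not the scaling function.

## End Matter

***Properties of the scaling functions.***— Ref. [3] gives $F(x)=2k(x)-k(2x)$, where
$$k(x)=2\sqrt{x/\pi}\,e^{-x}+(1+2x)\operatorname{erf}\sqrt x .$$
This agrees with Eq. (5). Both expressions have the same second derivative, as one sees from $k''=-e^{-x}x^{-3/2}/\sqrt\pi$, and both tend to $1$ at infinity.

Put $\epsilon=|1-\alpha|$ and
$$g(u)=\frac{1-e^{-t(u+\lambda)}}{u+\lambda},\qquad \nu_{A,B}(du)=\frac{A}{\pi\sqrt B}\Big(u-\frac{\epsilon^2}{4B}\Big)_+^{1/2}du .$$
Direct integration gives
$$\int g^2\,d\nu_{A,B}=\mathcal F_{A,B},\qquad\int\frac{\nu_{A,B}(du)}{(u+s_1)(u+s_2)}=\frac{2A}{\sqrt{\epsilon^2+4Bs_1}+\sqrt{\epsilon^2+4Bs_2}}. \tag{13}$$
By Stieltjes inversion,
$$\frac{\alpha-1+\sqrt{\epsilon^2+4Bs}}{2Bs}=\frac{(\alpha-1)_+}{Bs}+\int\frac{\nu_{1,B}(du)}{u(u+s)}. \tag{14}$$

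For the upper sign in Eq. (10), $\mathfrak m-1/s\sim s^{1/\sigma-1}$ as $s\to0$. By monotone convergence, $F_\sigma^+(\infty)=\infty$ for $\sigma>1$. In the same way $F_\sigma^-(\infty)=\mathfrak m(0)=1$.

***Examples.***— *Deep networks.* Let $x$ be a $C$-Lipschitz function of a standard Gaussian input, with one constant feature, and suppose (H1) holds. By Gaussian concentration, $u\cdot z$ is subgaussian, and $|Pz|$ has subgaussian deviations from $\sqrt{\operatorname{rank}P}$ for every projection $P$. The constant feature gives $r\ge1/d$. Hence (H2) and stability hold, and $\mathbb E r^{-4}\le C$. Theorem 4 then covers all labels with bounded eighth moment and approximation error at least $c$. The same bounds hold for any mixture of such laws whose second-moment matrices are uniformly comparable.

*Polynomial networks.* Let the features be polynomials of bounded degree in a log-concave input, with (H1) and $\mathbb Er^{-4}\le C$. A polynomial $f$ of degree $k$ satisfies $\|f\|_q\le C_{k,q}\|f\|_1$ and $\mathbb P(|f|\le\delta\|f\|_1)\le C_k\delta^{1/k}$ [12]. The first bound gives (H2). The second, applied to $\operatorname{dist}(z,V)^2$, gives stability.

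*Two experts.* Let $\vartheta$ be uniform on the sphere of radius $\sqrt d$ in $\mathbb R^{d/2}$, and let $x$ equal $(\vartheta,0)$ or $(0,a\vartheta)$ with equal probability. Then $J=2$, with $B_1=1$ and $B_2=a^{-2}$.

*A gate.* Let $x=\xi\vartheta$, with $\vartheta$ uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. Let $\xi\neq0$ be independent of $\vartheta$, with $\mathbb E\xi^2=1$ and $\mathbb E\xi^4<\infty$. These data are stable, $T=I$ is a Forster gauge, and $r=\xi^2$. If $\mathbb P(\xi^2\le\delta)\sim c\,\delta^{1/\sigma}$ with $\sigma>1$, then $\mathbb E[1/(1+mr)]\sim c'm^{-1/\sigma}$. By Eq. (S15) below, the static exponent is $\sigma$. The case $\xi=1$ gives $\sigma=1$. A single Gaussian gate gives $(\sigma,\phi)=(2,3)$.

## Supplemental Material

### I. Conventions and Elementary Bounds

Let $\alpha\in[\frac12,\frac32]$, $s\in(0,1]$ and $n=N/d$. Constants $C_s$ may depend on $s$. The symbol $\simeq$ means equality up to an error that vanishes as $d\to\infty$ at fixed $(\alpha,s)$. For matrices the error is in operator norm unless stated otherwise.

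A *critical sequence* has $(\alpha,s)\to(1,0)$ and $d\ge d_0(\alpha,s)$, where the function $d_0$ is as large as we need. Along it, errors of type $\simeq$ are negligible against any prescribed function of $(\alpha,s)$, and we drop them from inequalities. The symbol $o(1)$ refers to this sequence. To prove a limit in which $d\to\infty$ first, it suffices to prove it along critical sequences.

Fix a gauge; (H2) holds in every gauge. Put
$$S=T\Sigma T^\top,\qquad K=TT^\top,\qquad \ell=1/r,\qquad \psi(M)=\omega^\top M\omega/d .$$
Then $c\le S\le C$, $K\le C$ and $\tau(K^{-p})\le C$. Write $|M|_1=\tau((M^\top M)^{1/2})$, and $\|\cdot\|_q$ for $L^q$ norms. The singular value decomposition, (H2) and the Cauchy–Schwarz inequality give, for any random variable $f$,
$$\|\psi(M)\|_2\le C|M|_1,\qquad |\mathbb E[\omega\omega^\top f]|_1\le\mathbb E|f|,\qquad\|\mathbb E[\omega\omega^\top f]\|\le C\|f\|_2. \tag{S1}$$

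For unit $u$ and large $L$, (H2) gives $\mathbb E[(u\cdot z)^2;r\le L]\ge c$. Hence $\mathbb E\omega\omega^\top\ge c$, and by Eq. (S1),
$$\mathbb E[\omega\omega^\top1_E]\ge c\quad\text{if }\mathbb P(E^c)\text{ is below a small constant}. \tag{S2}$$
At most $C\eta^pd$ eigenvalues of $K$ lie below $\eta$. Therefore
$$\tau(KM)\ge c_L\,\tau(M)\quad\text{if }0\le M\le L\tau(M). \tag{S3}$$

**Lemma 1.** *Let $\Theta$ be the least number with $\Sigma\le\Theta(W+I)$. Then $\Theta\le d^C$ always, and $\Theta\le C$ with probability at least $1-e^{-cd}$.*

*Proof.* The first claim follows from (H1). For the second we use the small-ball method [13]. It suffices to show that $TWT^\top+K\ge c$.

Let $\varphi(a)=\min(a^2,1)$. The Paley–Zygmund inequality gives $\mathbb E\varphi(u\cdot z)\ge c_1$ for unit $u$. Consider the unit vectors with $u^\top Ku\le\eta$; they satisfy $u^\top(I+K/\eta)u\le2$. By symmetrization and contraction [14], over this set,
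$$\mathbb E\sup_u\Big|\frac1N\sum_\mu\varphi(u\cdot z^\mu)-\mathbb E\varphi(u\cdot z)\Big|\le C\Big(\frac{\operatorname{tr}(I+K/\eta)^{-1}}N\Big)^{1/2}\le C\eta^{p/2}.$$
Choose $\eta$ so that this is at most $c_1/4$. By the bounded differences inequality, the supremum is at most $c_1/2$ with probability at least $1-e^{-cd}$. On that event $u^\top TWT^\top u\ge c$ throughout the set. For all other unit vectors, $u^\top Ku>\eta$. ∎

### II. The Self-Consistent Equation

Put $\mathcal G=(TWT^\top+sK)^{-1}$ and $G=\mathbb E\mathcal G$. Since $\|\mathcal G\|\le C\Theta/s$, every moment of $\|\mathcal G\|$ is bounded at fixed $s$. Operator convexity of the inverse gives $G\ge(nS+sK)^{-1}\ge c$. Also $\chi(\alpha,s)\simeq\tau(KG)$.

**Lemma 2.** *We have*
$$G^{-1}\simeq sK+nH(G),\qquad H(G)=\mathbb E\frac{\omega\omega^\top}{\ell+\psi(G)}. \tag{S4}$$

Equations of this type are known for elliptical data, Gaussian mixtures and row sampling [15]. Under (H2) the proof is short.

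*Proof.* A prime denotes a quantity computed without the last sample $(z,y)$. With $q'=z^\top\mathcal G'z/d$, the Sherman–Morrison formula reads
$$\mathcal G=\mathcal G'-\frac{\mathcal G'zz^\top\mathcal G'}{d(1+q')}.$$
It gives $\|G-G'\|\le C_s/d$. With the Efron–Stein inequality [14] and (H2), it also gives, for fixed unit vectors $u,v$,
$$\operatorname{Var}(u^\top\mathcal Gv)\le Nd^{-2}\,\mathbb E\big[(z^\top\mathcal G'u)^2(z^\top\mathcal G'v)^2\big]\le C_s/d .$$
Apply this to $\mathcal G'$ conditionally on $z$, and use $\mathbb Er^2\le C$. For deterministic $M$ we obtain
$$\|z^\top(\mathcal G'-G)Mz/d\|_2\le C_s\|M\|/\sqrt d. \tag{S5}$$

Exchangeability gives $I=sKG+n\,\mathbb E[zz^\top\mathcal G'/(1+q')]$. Test this identity against unit vectors $u,v$ and replace $q'$ by $q=z^\top Gz/d$. The error is at most
$$n\|u\cdot z\|_4\,\|z^\top\mathcal G'v\|_4\,\|q'-q\|_2\le C_s/\sqrt d .$$
The expectation now factorizes, and $zz^\top/(1+q)=\omega\omega^\top/(\ell+\psi(G))$. Hence $I\simeq(sK+nH(G))G$. ∎

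We record three consequences. First, apply Eq. (S2) to the event $\{\ell\le L,\ \psi(G)\le L\tau(G)\}$ with $L$ large. With Eq. (S3), for large $d$,
$$H(G)\ge c/\tau(G),\qquad G\le C\tau(G),\qquad\tau(KG)\asymp\tau(SG)\asymp\tau(G). \tag{S6}$$
Second, multiply Eq. (S4) by $G$ and take the trace. This gives the sum rule
$$s\,\tau(KG)\simeq1-n+nh,\qquad h=\mathbb E\frac{\ell}{\ell+\psi(G)}\ge\frac1{1+\tau(SG)}, \tag{S7}$$
where the inequality is Jensen's. Third, by Eq. (S1) the least eigenvalue $g_0$ of $G$ satisfies
$$1/g_0\le Cs+C\big\|1/(\ell+\psi(G))\big\|_2. \tag{S8}$$

We next express the error through $G$. Define a positive measure $\mu$ by $\int f\,d\mu=\mathbb E\,\tau(\Sigma f(W))$. For teacher labels, $t\ge1$ and $\lambda\le1$,
$$\varepsilon_g(t)=D\int u\,g(u)^2\mu(du)+O(1),\qquad\int\frac{\mu(du)}{u+s}=\tau(SG). \tag{S9}$$
Indeed,
$$b(t)=e^{-t(W+\lambda)}b(0)+g(W)X^\top\mathbf y/d,$$
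and the label noise produces the integral. The rest of $b(t)-\beta$ consists of $e^{-t(W+\lambda)}b(0)$ and $(Wg(W)-I)\beta$. Both multipliers $f$ obey $(u+1)f(u)^2\le C$, so Lemma 1 bounds their contribution.

**Lemma 3.** *The functions $(u+1)/(u+s)$, with $s>0$ rational, span a dense subspace of $C[0,\infty]$. Suppose that positive measures $\mu_j$ satisfy $\int d\mu_j/(u+s)\to\mathfrak m(s)$ for these $s$, and that $\mathfrak m(\infty)=0$. Then $\mathfrak m$ is the Stieltjes transform of a unique positive measure $\mu_\infty$ on $[0,\infty)$. Moreover $\int f_j\,d\mu_j\to\int f\,d\mu_\infty$ whenever $(u+1)f_j\to(u+1)f$ in $C[0,\infty]$.*

*Proof.* Differentiating at $s=1$ shows that the closed span contains every $(u+1)^{-k}$, $k\ge0$. Density follows from the Weierstrass theorem. The measures $\mu_j/(u+1)$ have bounded mass, so they converge weakly on $[0,\infty]$. The limit has no mass at $\infty$ because $\mathfrak m(\infty)=0$. ∎

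### III. The Scaling Relation: Proof of Theorem 1

Adding one sample lowers $\operatorname{tr}(W+s)^{-1}$ by at most $1/s$. This gives the upper bound in Eq. (2).

For the lower bound, let $G$ belong to $(\alpha,s)$ and $G_0$ to $(\alpha',s_0)$. Let $\Lambda$ be the least number with $G_0\le\Lambda G$. If $\Lambda\ge1$, then $H(G_0)\ge H(G)/\Lambda$. Eqs. (S4) and (S6) then give
$$G_0^{-1}\ge\frac{G^{-1}-sK}{\Lambda}+\frac{c(\alpha-\alpha')}{\tau(G_0)}.$$
By minimality of $\Lambda$, some unit vector lies in the kernel of $G_0^{-1}-G^{-1}/\Lambda$. Testing against it yields $\Lambda\le Cs\,\tau(G_0)/(\alpha-\alpha')$. Whether or not $\Lambda\ge1$, we conclude that
$$\tau(G)\ge\tau(G_0)/\Lambda\ge\min\{\tau(G_0),\,c(\alpha-\alpha')/s\}.$$
Use Eq. (S6), and let $d\to\infty$ and then $s_0\to0$. This proves Eq. (2).

If $\chi(\alpha)<\infty$, letting $s\to0$ in Eq. (S7) gives $\chi(\alpha)\ge c/(1-\alpha)$. Thus $\sigma\ge1$; compare Ref. [10].

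Put $\eta=s^{1/\phi}$, so that $\eta/s=\eta^{-\sigma}$, and apply Eq. (2) with $\alpha'=\min(\alpha,1)-\eta$. When $1-\alpha\ge\eta$, use instead the upper bound $\chi(\alpha,s)\le\chi(\alpha)$. When $\alpha>1$, use in addition the rank bound $\chi(\alpha,s)\ge(1-1/\alpha)/s$. Together these give Eq. (3).

Finally let $s=1/t$ and $M(s)=\int d\mu/(u+s)$, which is comparable to $\chi(\alpha,s)$. The integral in Eq. (S9) is comparable to $\int u(u+s)^{-2}d\mu$. For $L>1$,
$$\frac{L\,M(Ls)-M(s)}{L-1}\le\int\frac{u\,d\mu}{(u+s)^2}\le M(s).$$
For $\alpha\le1$, Eq. (3) gives $LM(Ls)\ge cL^{1/\phi}M(s)$. Taking $L$ to be a large constant proves Eq. (4). ∎

### IV. The Forster Gauge and Its Sectors

For symmetric $M$ define the Dirichlet form
$$\mathcal E(M)=\mathbb E[\psi(M^2)-\psi(M)^2]=\min_f\mathbb E|M\omega-f\omega|^2/d,$$
where the minimum is over scalar random variables $f$. Its square root is a seminorm.

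**Lemma 4.** *Suppose that along a critical sequence $U=G/m$ satisfies $c\le U\le C$, where $m\to\infty$ and $sm\to0$. Then*
$$U^{-1}=\mathbb E[\omega\omega^\top/\psi(U)]+o(1). \tag{S10}$$
*In particular $U^{1/2}T$ is a Forster gauge along this sequence. If $T$ is already a Forster gauge, then $\mathcal E(U)\to0$.*

*Proof.* Eq. (S4) reads $U^{-1}\simeq smK+n\,\mathbb E[\omega\omega^\top/(\ell/m+\psi(U))]$. Since $\ell$ is tight, Eq. (S1) gives Eq. (S10). In the gauge $U^{1/2}T$, the direction vector is $U^{1/2}\omega/\sqrt{\psi(U)}$, which proves the second claim.

For the last claim, multiply Eq. (S10) by $U^2$ and take the trace. This gives $\tau(U)=\mathbb E[\psi(U^2)/\psi(U)]+o(1)$. In a Forster gauge also $\tau(U)=\mathbb E\psi(U)+o(1)$. Subtract, and use $\psi(U)\le C$. ∎

Now fix a Forster gauge. A *sector* is a sequence of orthogonal projections $P$ with $\mathcal E(P)\to0$ and $\lim\tau(P)>0$. By Eq. (S1),
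$$\mathcal E(P)\ge\tau(P)-C\tau(P)^2-o(1),$$
so every sector has $\lim\tau(P)\ge1/C$. Hence, among all subsequences of $d$ and all orthogonal decompositions $I=P_1+\dots+P_J$ into sectors, there is one with maximal $J$. We fix it.

Assign each sample to an index $k$ that maximizes $\psi(P_k)$, and let $1_k$ be the indicator of that index. Since $\sum_k\psi(P_k)=1$ and $\mathbb E[\psi(P_k)(1-\psi(P_k))]\to0$,
$$\mathbb E|P_k\omega-1_k\omega|^2/d\to0,\qquad\lim\mathbb E1_k=\lim\tau(P_k)=\pi_k. \tag{S11}$$

**Lemma 5.** *Let $U$ be symmetric and bounded in norm, with $\mathcal E(U)\to0$. Then $|U-\sum_ku_kP_k|_1\to0$ for suitable scalars $u_k$. For stable data, $J=1$.*

*Proof.* Adding a multiple of $I$, we may assume $U\ge1$. Write $\approx$ when $\mathbb E|\cdot|^2/d$ of the difference tends to zero. We have $U\omega\approx\psi(U)\omega$ and $P_k\omega\approx1_k\omega$. Hence $U_k=P_kUP_k$ satisfies
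$$U_k\omega\approx1_k\psi(U)\omega,\qquad U\omega\approx\sum_kU_k\omega .$$
It follows that $\mathcal E(U_k)\to0$. Since $\mathbb E\omega\omega^\top\to I$, it also follows that $\tau((U-\sum_kU_k)^2)\to0$.

We now use Cheeger's co-area argument. Let $U_k$ have eigenpairs $(a_i,e_i)$, and put $p_i=(e_i\cdot\omega)^2/d$, so that $\sum_ip_i=1$. Let $Q_a$ be the spectral projection of $U_k$ onto $(a,\infty)$. Then
$$\int\mathcal E(Q_a)\,da=\tfrac12\mathbb E\sum_{i,j}p_ip_j|a_i-a_j|\le\mathcal E(U_k)^{1/2}\to0 .$$
Suppose the eigenvalue distribution of $U_k$ on the range of $P_k$ does not concentrate at a point. Then along a subsequence there is an interval of levels $a\ge1$, of fixed length, on which $c\le\tau(Q_a)\le\tau(P_k)-c$. Some level in it has $\mathcal E(Q_a)\to0$. Thus $P_k$ splits into the sectors $Q_a$ and $P_k-Q_a$, contradicting maximality.

If $J>1$, then by Eq. (S11) the range of $P_1$ violates Eq. (9). ∎

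### V. Rigidity: Proof of Theorem 2

**A. From (a) to (b).** Use the gauge $\Sigma^{-1/2}$. Take $\alpha\uparrow1$ along a sequence with $\chi(\alpha)\le C/\epsilon$, and put $s=\epsilon^2$. Eqs. (S6) and (S7) give $G\le C/\epsilon$ and $h\le C\epsilon$.

The variable $1/(\ell+\psi(G))$ is at most $1/g_0$, and it equals $r\ell/(\ell+\psi(G))$. Splitting according to whether $r\le L$, we get
$$\big\|1/(\ell+\psi(G))\big\|_2^2\le\frac{Lh}{g_0}+\frac{C}{Lg_0^2}.$$
For large $L$, Eq. (S8) now gives $1/g_0\le C(s+h)\le C\epsilon$.

Thus Lemma 4 applies with $m=1/\epsilon$. Letting $\epsilon$ decrease slowly with $d$ produces a Forster gauge for all large $d$. Also $\mathbb E\min(\ell,1/\epsilon)\le Ch/\epsilon\le C$. Letting $d\to\infty$ and then $\epsilon\to0$ gives $\mathbb E[1/r_\infty]<\infty$.

**B. From (b) to (a).** Work in the Forster gauge. Changing gauge alters $r$ by a bounded factor, so $\limsup_d\mathbb E\min(\ell,L)\le C$ uniformly in $L$. Let $m>0$ solve
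$$sm^2+(n-1)m=1 .$$
Then $m\to\infty$ and $sm\to0$ along critical sequences. We claim that
$$cm\le G\le Cm. \tag{S12}$$

For the upper bound, multiply Eq. (S4) by $G^2$ and take the trace. We have
$$\frac{\psi(G^2)}{\ell+\psi(G)}\ge\frac{\psi(G)^2}{\ell+\psi(G)}\ge\psi(G)-\min(\ell,\|G\|).$$
Moreover $\mathbb E\psi(G)\simeq\tau(G)$, and $\tau(KG^2)\ge c\,\tau(G)^2$ by Eqs. (S3) and (S6). Therefore
$$cs\,\tau(G)^2+(n-1)\tau(G)\le C .$$
If $\tau(G)=\Lambda m$ with $c\Lambda\ge1$, the left side is at least $\Lambda$. So $\tau(G)\le Cm$, and Eq. (S6) gives $G\le Cm$.

For the lower bound, put $Z=\psi(G^{-1})$ and $\gamma=\tau(G^{-1})$, so that $\mathbb EZ\simeq\gamma\le C$. Since $Z\ge1/\psi(G)$,
$$\frac1{\ell+\psi(G)}\le Z-\frac{Z^2}{r+Z},\qquad\mathbb E\frac{Z^2}{r+Z}\ge\frac{(\mathbb EZ)^2}{\mathbb E(r+Z)}\ge c\gamma^2 .$$
The trace of Eq. (S4) therefore gives $c\gamma^2+(1-n)\gamma\le Cs$. Now $1/m$ solves $\gamma^2+(1-n)\gamma=s$, so the same comparison yields $\gamma\le C/m$. Eqs. (S8) and (S1) give
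$$1/g_0\le Cs+C\|Z\|_2\le C(s+\gamma)\le C/m .$$
This proves Eq. (S12).

For $\alpha<1$ we have $m\le1/(n-1)$. Hence $\chi(\alpha)\le C/(1-\alpha)$. Together with the lower bound of Sec. III, this gives (a) and $\sigma=1$.

**C. One sum rule for each sector.** Pass to a subsequence on which $\kappa_k=\tau(KP_k)/\pi_k$ and the joint law of $(r,k)$ converge. Let $v_k=\mathbb E[\ell|k]$ in the limiting law. These constants are finite, and they are positive by Eq. (S3) and (H2). Put $B_k=\kappa_kv_k$.

By Eq. (S12) and Lemmas 4 and 5,
$$\Big|G-\sum_km_kP_k\Big|_1=o(m),\qquad m_k\asymp m .$$
By Eqs. (S1) and (S11), $\psi(G)/m_k\to1$ in probability on sector $k$.

Multiply Eq. (S4) by $GP_k$, take the trace, and replace $P_k\omega$ by $1_k\omega$. This replacement has an error of type $\simeq$, so it is negligible even on the critical scale. We obtain
$$(1-n)\pi_k+n\,\mathbb E\frac{1_k\,\ell}{\ell+\psi(G)}\simeq s\,\tau(KGP_k). \tag{S13}$$
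The variable $m\ell/(\ell+\psi(G))$ is at most $C\min(\ell,m)$. It is uniformly integrable along critical sequences, because the limiting law of $\ell$ has finite mean and $d_0$ may be taken large. Thus Eq. (S13) becomes
$$1-n+(1+o(1))\,v_k/m_k=(1+o(1))\,s\kappa_km_k .$$
By monotonicity in $m_k$, small relative errors in the coefficients cause small relative errors in the root. Since $1-n\simeq(\alpha-1)/\alpha$,
$$m_k\sim v_k\,\frac{\alpha-1+\sqrt{\epsilon^2+4B_ks}}{2B_ks}. \tag{S14}$$

**D. The time domain.** Since $\tau(SP_k)=\mathbb E[r\psi(P_k)]\to\pi_k\mathbb E[r|k]$, we have
$$\tau(SG)\sim\sum_k\pi_k\,\mathbb E[r|k]\,m_k .$$
Take any sequence with $t\to\infty$ along which $(\alpha-1)\sqrt t$ and $\lambda t$ converge. Measure $u$ and $s$ in units of $1/t$. By Eq. (S14), $t^{-1/2}\tau(SG)$ converges for each rescaled $s$, and Eq. (14) identifies the limiting measure.

In these units $(u+1)\,u\,g(u)^2$ converges in $C[0,\infty]$, and it vanishes at $u=0$, so the atom does not contribute. Lemma 3 and Eqs. (S9) and (13) now give Eq. (7), with the constants (8). Every sequence in the scaling window has such a subsequence, so the proof is complete. ∎

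### VI. Stable Data: Proof of Theorem 3

**A. The resolvent is well conditioned.** Fix any gauge and a critical sequence, and put $m=\tau(G)$. If $m$ were bounded on a subsequence, the left side of Eq. (S7) would vanish while the right side stayed positive. So $m\to\infty$. Since $G\le Cm$, a fraction at least $c$ of its eigenvalues exceed $m/2$.

Next, $sg_0\to0$. Otherwise $g_0\to\infty$ along a subsequence, so that $h\to0$. Eq. (S7) would then give $s\tau(KG)\to0$, although $\tau(KG)\ge cg_0$.

Eq. (S8) therefore yields $\|g_0/\psi(G)\|_2\ge c$. Let $Q$ project onto the eigenvalues of $G$ that are at most $Lg_0$. Unless $\psi(Q)>1/2$, we have $\psi(G)\ge Lg_0/2$. Hence
$$c\le4/L^2+\mathbb P(\psi(Q)>1/2)\le4/L^2+C\tau(Q).$$
For a large constant $L$, this gives $\tau(Q)\ge c$.

Suppose now that $g_0/m\to0$. The ratio of the endpoints of $[\max(2Lg_0,\sqrt m),\,m/2]$ then diverges. By the pigeonhole principle, this interval contains a subinterval $[a_1,a_2]$ with $a_2/a_1\to\infty$ that holds a vanishing fraction of the eigenvalues. Let $P$ project onto the eigenvalues above $a_2$. By the preceding bounds, $c\le\tau(P)\le1-c$.

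Multiplying Eq. (S4) by $GP$ and taking the trace gives
$$\tau(P)\ge n\,\mathbb E\frac{\psi(GP)}{\psi(GP)+\ell+\psi(G(I-P))}.$$
Here $\ell+\psi(G(I-P))=o(a_2)$ in probability, while $\psi(GP)\ge a_2\psi(P)$. So for each fixed $\delta>0$,
$$\tau(P)\ge\mathbb P(\psi(P)>\delta)-o(1).$$
But Eq. (9) for $V=\ker P$ says that $\mathbb P(\psi(P)>\delta)\ge\tau(P)+\delta$. This is a contradiction.

We conclude that $cm\le G\le Cm$ for $(\alpha,s)$ near $(1,0)$ and large $d$. Then $h\to0$, and Eq. (S7) gives $sm\to0$. Lemma 4 supplies a Forster gauge, and Lemma 5 gives $J=1$.

**B. Reduction to one scalar equation.** Work in that gauge. By Lemmas 4 and 5, $U=G/m$ satisfies $|U-I|_1\to0$. Eq. (S1) gives $\psi(U)\to1$ in $L^2$, and Eq. (S10) then gives $\|U-I\|\to0$.

Let $h_\infty(a)=\lim_d\mathbb E[1/(1+ar)]$. Both $s\tau(KG)$ and $-h$ in Eq. (S7) increase with $G$, and $G$ lies between $(1\mp o(1))m$. Hence $m\sim m_*$, where
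$$\alpha-1+h_\infty(m_*)=\alpha\kappa s\,m_*.$$
It follows that $\chi(\alpha,s)\sim\kappa m_*$ and $\tau(SG)\sim m_*\,\mathbb Er$. Letting $s\to0$ at fixed $\alpha<1$ gives
$$\chi(\alpha)\sim\kappa\,h_\infty^{-1}(1-\alpha)\qquad(\alpha\uparrow1). \tag{S15}$$

The hypothesis of the theorem is therefore equivalent to $h_\infty(a)\sim(\kappa a/\chi_0)^{-1/\sigma}$ as $a\to\infty$. Substitute
$$m_*=\frac{\chi_0}{\kappa}\,\epsilon^{-\sigma}\,\mathfrak m,\qquad s=\frac{\epsilon^{\sigma+1}}{\chi_0}\,s' .$$
The scalar equation converges to Eq. (10) in the variable $s'$, and its root converges by monotonicity. Since $\mathfrak m(\infty)=0$, Lemma 3 gives the measure $\mu_\sigma^\pm$. With Eq. (S9) it also gives Eq. (11). The gate in the End Matter realizes every $\sigma\ge1$. ∎

### VII. Arbitrary Labels: Proof of Theorem 4

Work in the Forster gauge and put $v=\mathbb E\ell$. Since $\|\ell\|_2\le C$, Secs. V.C and VI.B show that $G=m(I+o(1))$ in operator norm. Here $m$ is given by Eq. (S14), with $v_k=v$ and $B_k=B=\kappa v$.

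**A. The correlation matrix.** Let $w=\mathcal G\sum_\mu z^\mu y^\mu/d$. Then $T^\top w=(W+s)^{-1}X^\top\mathbf y/d$ is the ridge estimator. Let $\bar w=\mathbb Ew$. Subscripts $1,2$ refer to two values $s_1,s_2$ with fixed ratio. Put
$$\Gamma=d\,\mathbb E(w_1-\bar w_1)(w_2-\bar w_2)^\top,\qquad e_i=y-z\cdot\bar w_i,\qquad q_i=z^\top G_iz/d .$$

We have $|w|^2\le\|\mathcal G\|\,|\mathbf y|^2/d$, and deleting a sample only increases $\mathcal G$. Hence $\mathbb E[\|\mathcal G\|^k|w|^4]$ is bounded for fixed $k$ and $s$. With $\rho=y-z\cdot w$, we have the exact identities
$$\rho=\frac{y-z\cdot w'}{1+q'},\qquad w=w'+\frac{\mathcal G'z\,\rho}d,\qquad sKw=\frac1d\sum_\mu z^\mu\rho^\mu .$$
They imply $\|y-z\cdot w'\|_4\le C_s$ and $\mathbb E|w-w'|^2\le C_s/d$. Thus primes may be dropped from $\bar w$, and from $\Gamma$ in the norm $|\cdot|_1$. Averaging the third identity and using Eq. (S5) gives, in Euclidean norm,
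$$sK\bar w\simeq n\,\mathbb E\big[z\,(y-z\cdot\bar w)/(1+q)\big]. \tag{S16}$$

For $\|M\|\le1$, the same identities give
$$s_1\mathbb E[w_2^\top MKw_1]=n\,\mathbb E[\rho_1\,w_2'^\top Mz]+n\,\mathbb E[\rho_1\rho_2\,z^\top\mathcal G_2'Mz/d].$$
Use Eq. (S5) to replace $z^\top\mathcal G_2'Mz$ by $z^\top G_2Mz$, and then $q_i'$ by $q_i$. Each error is bounded by two $L^4$ norms times the $L^2$ norm in Eq. (S5). In the last term we also use $|z^\top G_2Mz|/d\le C_s(1+q_i)$, which holds because $G_i\ge c$.

Now average over the other samples. This replaces
$$(y-z\cdot w_1')\,w_2'^\top Mz\quad\text{by}\quad e_1\bar w_2^\top Mz-z^\top\Gamma Mz/d,$$
and $(y-z\cdot w_1')(y-z\cdot w_2')$ by $e_1e_2+z^\top\Gamma z/d$. The terms involving $\bar w_2^\top M$ cancel by Eq. (S16). All errors are uniform in $M$. So, in the norm $|\cdot|_1$,
$$(s_1K+nH(G_1))\,\Gamma\simeq nYG_2,\qquad Y=\mathbb E\Big[\omega\omega^\top\frac{\ell e_1e_2+\psi(\Gamma)}{(\ell+\psi_1)(\ell+\psi_2)}\Big], \tag{S17}$$
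where $\psi_i=\psi(G_i)$.

**B. The critical limit.** By Eqs. (S4) and (S16),
$$\bar w\simeq nG\,\mathbb E\big[\omega\sqrt\ell\,y/(\ell+\psi(G))\big]=\mathbb E[\omega\sqrt\ell\,y]+o(1).$$
As $\mathbb E\omega\omega^\top\to I$, this vector asymptotically minimizes $\mathbb E[\ell(y-z\cdot w)^2]$. Call the minimum $D_*$. Then $\ell e_1e_2$ is bounded in $L^2$, and its mean is $D_*+o(1)$. Also $D_*\ge c$, because $(\mathbb Ee_1^2)^2\le\mathbb E[\ell e_1^2]\,\mathbb E[re_1^2]$.

The trace of Eq. (S17) is
$$s_1\tau(K\Gamma)+n\,\mathbb E\frac{\ell\,\psi(\Gamma)}{(\ell+\psi_1)(\ell+\psi_2)}\simeq n\,\mathbb E\frac{\psi_2\,\ell e_1e_2}{(\ell+\psi_1)(\ell+\psi_2)}=\frac{D_*+o(1)}{m_1}. \tag{S18}$$
Put $\Lambda=|\Gamma|_1$. By Eq. (S1), the left side is at most $C\Lambda(s_1+m_1^{-2})$. Hence $\Lambda\to\infty$.

Let $\Phi(M)=\mathbb E[\omega\omega^\top\psi(M)]$. Eq. (S17) gives $\Gamma\simeq nG_1YG_2$ in the norm $|\cdot|_1$. The weight $m_1m_2/[(\ell+\psi_1)(\ell+\psi_2)]$ is bounded and tends to $1$ in probability. So Eq. (S1) gives
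$$|\Gamma-\Phi(\Gamma)|_1=o(\Lambda).$$
The symmetric matrix $U=\Phi(\Gamma)/\Lambda$ is bounded in operator norm, and $|U-\Phi(U)|_1\to0$. Consequently
$$\mathcal E(U)=\tau\big(U(U-\Phi(U))\big)+o(1)\to0 .$$
By Lemma 5, $|\Gamma-aI|_1=o(\Lambda)$ for a scalar $a$ with $|a|\sim\Lambda$. Inserting this in Eq. (S18) gives
$$a\sim\frac{D_*}{\kappa s_1m_1+v/m_2}.$$
Now use Eq. (S14), together with $\tau(S)=\mathbb Er$ and $A=D_*\mathbb Er$:
$$\mathbb E[w_2^\top Sw_1]=\tau(S\Gamma)+O(1)\sim\frac{2A}{\sqrt{\epsilon^2+4Bs_1}+\sqrt{\epsilon^2+4Bs_2}}. \tag{S19}$$
This is the two-frequency kernel found for Gaussian data in Ref. [3].

**C. The time domain.** For a function $f$ put $b_f=f(W)X^\top\mathbf y/d$, and let $\langle f,\tilde f\rangle=\mathbb E[b_f^\top\Sigma b_{\tilde f}]$. Write $f_s(u)=1/(u+s)$. By Eqs. (S19) and (13),
$$\langle f_{s_1},f_{s_2}\rangle\sim\int f_{s_1}f_{s_2}\,d\nu_{A,B}.$$
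If $|f|\le\eta f_s$, then Lemma 1, $\Sigma\ge c$ and $b_{f_s}^\top Wb_{f_s}\le|\mathbf y|^2/d$ give
$$\langle f,f\rangle\le\eta^2\,\mathbb E\big[\Theta\big(|b_{f_s}|^2+|\mathbf y|^2/d\big)\big]\le C\eta^2\langle f_s,f_s\rangle .$$
The corresponding bound for $\nu_{A,B}$ is immediate.

Take $s=\lambda+1/t$ and $\zeta=\lambda/s$. Then
$$\frac{g(su)}{f_s(su)}=\frac{u+1}{u+\zeta}\Big(1-e^{-(u+\zeta)/(1-\zeta)}\Big).$$
This extends to a positive continuous function of $(u,\zeta)\in[0,\infty]\times[0,1]$. By Lemma 3 and compactness, for each $\eta>0$ there are finitely many ratios $\gamma_i$ such that
$$g=\sum_ia_if_{\gamma_is}+f,\qquad|a_i|\le C_\eta,\qquad|f|\le\eta f_s .$$
The two bilinear forms agree asymptotically on the finite sum. Since $g\asymp f_s$, the remainder changes each of them by a relative amount $O(\eta)$. Letting $\eta\to0$ gives
$$\langle g,g\rangle\sim\int g^2\,d\nu_{A,B}=\mathcal F_{A,B}.$$
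This quantity diverges. The test label and the initial condition contribute bounded terms, the latter by Lemma 1. Therefore $\varepsilon_g=\langle g,g\rangle+O(\langle g,g\rangle^{1/2})\sim\mathcal F_{A,B}$. ∎

## References

[1] A. Krogh and J. A. Hertz, J. Phys. A **25**, 1135 (1992); M. Belkin, D. Hsu, S. Ma, and S. Mandal, Proc. Natl. Acad. Sci. U.S.A. **116**, 15849 (2019).

[2] T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani, Ann. Stat. **50**, 949 (2022); S. Mei and A. Montanari, Commun. Pure Appl. Math. **75**, 667 (2022).

[3] C. Li and N. Goldenfeld, Phys. Rev. Lett. **137**, 247301 (2026), arXiv:2607.04135.

[4] C. Li and N. Goldenfeld, *Universality and equivalence classes in machine learning dynamics*, arXiv:2612.38108.

[5] Z. Bai and W. Zhou, Stat. Sin. **18**, 425 (2008); C. Louart, arXiv:2109.02644; R. Ma and T. Misiakiewicz, arXiv:2609.09440.

[6] U. Adomaityte, G. Sicuro, and P. Vivo, arXiv:2304.02912.

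[7] K. H. Huang, H. Ye, S. Laha, and M. Austern, arXiv:2607.24041.

[8] T. Krüger and D. Renfrew, *Singularity degree of structured random matrices*, arXiv:2108.08811.

[9] V. Kargin, *An algebraic characterization of non-singular matrix semicircles*, arXiv:2604.23089.

[10] D. Holzmüller, *On the universality of the double descent peak in ridgeless regression*, ICLR (2021); J. Mourtada, Ann. Stat. **50**, 2157 (2022).

[11] D. E. Tyler, Ann. Stat. **15**, 234 (1987); J. T. Kent and D. E. Tyler, J. Appl. Stat. **15**, 247 (1988); J. Forster, J. Comput. Syst. Sci. **65**, 612 (2002).

[12] A. Carbery and J. Wright, Math. Res. Lett. **8**, 233 (2001).

[13] V. Koltchinskii and S. Mendelson, Int. Math. Res. Not. **2015**, 12991 (2015).

[14] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).

[15] N. El Karoui, Ann. Appl. Probab. **19**, 2362 (2009); F. Benaych-Georges and R. Couillet, ESAIM Probab. Stat. **20**, 217 (2016); C. Niu, Z. Liao, Z. Ling, and M. W. Mahoney, *Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton*, ICML (2025).
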